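\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathcal{I}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\expit}{expit}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof of the Covariance Bound for Under-reported Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When counts are under-reported, the rate of events is hard to separate from the rate of reporting. Brennan et al.\ quantified this difficulty by a lower bound on the covariance of unbiased estimators in the two-covariate Pogit model. We give a short, self-contained proof of their bound. Reversing the sign of the reporting covariate exchanges the probabilities of reporting and of missing an event. Averaging over this reflection simplifies the whole information matrix at once, and the only estimate left is $u^2\le 2+2\cosh u$. We also make explicit the usual Cram\'er--Rao hypothesis on the estimator, which the original statement leaves unstated. It is automatic almost everywhere and wherever the covariance is locally bounded, and we show that the theorem is false if it is omitted.
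\end{abstract}

\section{Introduction}

A recorded count of injuries, infections or accidents is often only a fraction of the true count. The Poisson-Logit (Pogit) model of \citet{winkelmann} describes such data by a log-linear rate of events $\lambda$ and a logistic probability $p$ that an event is recorded. The observed count is then Poisson with mean $\lambda p$.

Since the data depend only on this product, the factors can be poorly determined. \citet{papadopoulos} studied when they are identifiable. \citet[Theorem~3.2]{brennan} showed that a difficulty remains in an identifiable model with two independent Gaussian covariates: the variance of an unbiased estimator of the reporting coefficient $\theta_p$ is at least proportional to $\theta_p^2$. Their theorem is the subject of this note.

\paragraph{Contributions and roadmap.}
Our main contribution is a \textbf{short proof of the covariance bound}, with the same model, matrix order and constants. It uses no Hessian of the likelihood, no case analysis and no theory of maximum likelihood. We also \textbf{clarify which estimators the bound covers}. Like the Cram\'er--Rao inequality from which it was derived, the bound presupposes that the unbiasedness identity can be differentiated under the integral sign. We prove it for every estimator with this property and give a brief argument that the property can fail only at exceptional parameters. A separate counterexample, which the proof does not use, shows that the bound itself can fail at such a parameter.

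\paragraph{Paper organization.}
Section~\ref{sec:background} reviews earlier arguments. Section~\ref{sec:results} sets up the model and states the results, and Section~\ref{sec:discussion} interprets the proof. The main theorem is proved in Appendix~\ref{app:theorem}, and the two results on its scope in Appendices~\ref{app:lemma} and~\ref{app:example}.

\section{Current approaches to the covariance bound}
\label{sec:background}

\subsection{Computing the information}
The only earlier proof we know is that of \citet{brennan}. They verify nine regularity conditions, invoke the Cram\'er--Rao inequality \citep{rao,cramer}, and write the information as an expected Hessian. Its three distinct entries are treated separately. One vanishes because its integrand is odd, one is found by completing a square, and one is bounded by maximizing $u^2e^u/(1+e^u)^3$ over each half-line.

We keep the Cram\'er--Rao strategy and two of their ingredients: the symmetry of the reporting covariate, which they use for the off-diagonal entry, and the Taylor series of $\cosh u$, which they use on the negative half-line. The simplification comes from applying the symmetry to the entire covariance matrix of the score, before making any estimate.

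\subsection{Conditions for the information inequality}
The nine conditions concern the likelihood alone, whereas the information inequality also asks something of the estimator. A locally bounded second moment suffices in models that are differentiable in quadratic mean; see \citet[Chapter~I, Lemma~7.2]{ibragimov} and the discussion in \citet{gassiat}. \citet{simons} showed that the inequality holds almost everywhere under weak assumptions. Lemma~\ref{lem:regular} is a version of these known facts. We prove it directly, using the standard argument for root densities \citep[Lemma~7.6]{vaart}.

Unbiased estimators with arbitrarily small variance at one point are known in families whose support moves with the parameter \citep{akahira}. Our counterexample has fixed support. It combines the idea of Hodges' estimator \citep[see][Chapter~8]{vaart} with successive corrections as in the proof of the open mapping theorem.

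\section{Characterizing the information in reported counts}
\label{sec:results}

\subsection{The bound in the two-covariate setting}
The parameter is $\theta=(\theta_\lambda,\theta_p)^\top\in\Theta=[C_l,C_u]^2$, where $C_l<C_u$ are arbitrary. We observe $n$ independent copies $(x_i,z_i,Y_i)$ of a triple $(x,z,Y)$. The covariates $x\sim\mathcal N(\mu_\lambda,\sigma_\lambda^2)$ and $z\sim\mathcal N(0,\sigma_p^2)$ are independent, with $\sigma_\lambda,\sigma_p>0$, and
\begin{equation}\label{eq:model}
Y\mid x,z\sim\mathrm{Poi}(\lambda p),\qquad
\lambda=e^{\theta_\lambda x},\qquad
p=\expit(\theta_p z)=\frac{e^{\theta_p z}}{1+e^{\theta_p z}}.
\end{equation}
Write $q=1-p$ and $m_i=\lambda_ip_i$. The sample has density $f_\theta=\prod_i e^{-m_i}m_i^{Y_i}/Y_i!$ with respect to the product $\nu$ of the covariate law and counting measure. Its score is
\[
S=\nabla_\theta\log f_\theta=\sum_{i=1}^n(Y_i-m_i)\begin{bmatrix}x_i\\ q_iz_i\end{bmatrix}.
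\]
Given the covariates, the residuals $Y_i-m_i$ are independent with mean zero and variance $m_i$. Thus $\E[S]=0$, and the Fisher information of the sample is
\begin{equation}\label{eq:info}
\I(\theta)=\E[SS^\top]
=n\,\E\left[\lambda p\begin{bmatrix}x^2&qxz\\ qxz&q^2z^2\end{bmatrix}\right].
\end{equation}
On $\Theta$ the integrands are bounded in absolute value by $e^{C|x|}(x^2+z^2)$ for a constant $C$, so $\I$ is finite and continuous.

An estimator $\hat\theta$ is \emph{unbiased} if $\int\hat\theta f_\theta\,d\nu=\theta$ for all $\theta\in\Theta$. We call it \emph{regular at $\theta$} if its covariance there is finite and this identity can be differentiated there under the integral sign, that is,
\begin{equation}\label{eq:regular}
\E[\hat\theta S^\top]=\mathrm{Id}.
\end{equation}
This is the usual hypothesis of the Cram\'er--Rao inequality. It seldom needs to be checked.

\begin{lemma}\label{lem:regular}
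In model~\eqref{eq:model}, any unbiased estimator is regular at every $\theta$ near which its covariance is bounded, and at Lebesgue-almost every $\theta$ at which its covariance is finite.
\end{lemma}

We can now state the main theorem.

\begin{theorem}[\citealp{brennan}]\label{thm:main}
Let $\hat\theta$ be any unbiased estimator in model~\eqref{eq:model}. At every $\theta$ at which it is regular,
\begin{equation}\label{eq:bound}
\Cov(\hat\theta)\succeq\frac{1}{n\E[\lambda]}
\begin{bmatrix}
\dfrac{1}{\E[p]\left((\mu_\lambda+\sigma_\lambda^2\theta_\lambda)^2+\sigma_\lambda^2\right)}&0\\[2ex]
0&2\theta_p^2
\end{bmatrix}.
\end{equation}
\end{theorem}

\subsection{The need for regularity}
\citet{brennan} state~\eqref{eq:bound} without mentioning~\eqref{eq:regular}. The next result shows that their statement must be read with the usual Cram\'er--Rao proviso. Without a condition on the estimator, ``almost every $\theta$'' cannot be improved to ``every $\theta$''.

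\begin{proposition}\label{prop:example}
Suppose $C_l>0$ and $n\ge2$. For every $\theta_0\in\Theta$ and $\varepsilon>0$, there is an estimator, unbiased on all of $\Theta$, with $\E_{\theta_0}|\hat\theta-\theta_0|^2\le\varepsilon^2$.
\end{proposition}

For small $\varepsilon$ this violates~\eqref{eq:bound} at $\theta_0$, since the first diagonal entry of the bound is positive.

\section{Discussion}
\label{sec:discussion}
The reflection has a direct statistical meaning. The number of missed events at covariate $z$ has the same law as the number of reported events at $-z$. The two counts are independent given the covariates, so each carries exactly half of the information in the pair. Observing the pair amounts to a Poisson regression for $\theta_\lambda$ and a separate logistic regression for $\theta_p$. This accounts for both the factor $1/2$ and the diagonal form of~\eqref{eq:diagonal} below.

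The same proof improves the constant. Since $2+2\cosh u=4\cosh^2(u/2)\ge4(1+u^2/8)^2\ge2u^2$, the entry $2\theta_p^2$ in~\eqref{eq:bound} may be replaced by $4\theta_p^2$.

\appendix

\section{Proof of Lemma~\ref{lem:regular}}
\label{app:lemma}
Let $w(\theta)=\E_\theta|\hat\theta|^2$. Fix $\theta$ with $w(\theta)<\infty$ and a coordinate vector $e_j$. Suppose that $w(\theta+te_j)$ stays bounded along some sequence of nonzero $t\to0$ with $\theta+te_j\in\Theta$. We take limits along this sequence, and use the standard fact that a bounded sequence in $L^2(\nu)$ with a pointwise limit converges weakly to that limit.

Put $r_t=\sqrt{f_{\theta+te_j}}$. Its pointwise derivative in $t$ satisfies $\dot r_0=S_jr_0/2$ and $\|\dot r_t\|_2^2=\I_{jj}(\theta+te_j)/4$. The quotients $d_t=(r_t-r_0)/t=\int_0^1\dot r_{st}\,ds$ tend pointwise to $\dot r_0$. By Jensen's inequality and the continuity of $\I$,
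\[
\|d_t\|_2^2\le\int_0^1\|\dot r_{st}\|_2^2\,ds\longrightarrow\|\dot r_0\|_2^2 .
\]
Hence $d_t\to\dot r_0$ weakly, and then in norm, by expanding $\|d_t-\dot r_0\|_2^2$. The bound on $w$ gives $\hat\theta(r_t+r_0)\to2\hat\theta r_0$ weakly. By unbiasedness,
\[
e_j=\int\hat\theta\,(r_t+r_0)\,d_t\,d\nu\longrightarrow 2\int\hat\theta\,r_0\dot r_0\,d\nu=\E[\hat\theta S_j].
\]
This is column $j$ of~\eqref{eq:regular}, and the first assertion follows.

Let $N_j$ be the set of $\theta$ with $w(\theta)<\infty$ for which no such sequence exists. It is Borel, since the sets $\{w\le K\}$ are compact by Fatou's lemma. On a line $L$ parallel to $e_j$, each point of $N_j$ is an isolated point of $L\cap\{w\le K\}$ for some integer $K$. So $N_j\cap L$ is countable, and $N_1\cup N_2$ is null by Fubini's theorem. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
The reflection $z\mapsto-z$ preserves the law of the covariates, fixes $\lambda$, and exchanges $p$ and $q$. Hence $\E[p]=1/2$, and averaging~\eqref{eq:info} with its reflection gives
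\begin{equation}\label{eq:diagonal}
\I=\frac n2\,\E\left[\lambda p\begin{bmatrix}x^2&qxz\\ qxz&q^2z^2\end{bmatrix}
+\lambda q\begin{bmatrix}x^2&-pxz\\ -pxz&p^2z^2\end{bmatrix}\right]
=\frac n2\begin{bmatrix}\E[\lambda x^2]&0\\ 0&\E[\lambda pq\,z^2]\end{bmatrix}.
\end{equation}
Both diagonal entries are positive. Differentiating the Gaussian moment generating function $\E[\lambda]=\exp(\mu_\lambda\theta_\lambda+\sigma_\lambda^2\theta_\lambda^2/2)$ twice gives
\[
\E[\lambda x^2]=\E[\lambda]\left((\mu_\lambda+\sigma_\lambda^2\theta_\lambda)^2+\sigma_\lambda^2\right).
\]
With $u=\theta_pz$ we have $1/(pq)=2+2\cosh u\ge u^2$, so
\[
\theta_p^2\,\E[\lambda pq\,z^2]\le\E[\lambda].
\]
Thus $\I^{-1}$ dominates the right side of~\eqref{eq:bound}. Finally, $\E[S]=0$ and~\eqref{eq:regular} give
\[
0\preceq\Cov(\hat\theta-\I^{-1}S)=\Cov(\hat\theta)-\I^{-1},
\]
which proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:example}}
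\label{app:example}

\paragraph{A rare event that reveals $\theta$.}
For large $R$, let $A_R$ be the event that each coordinate of $(x_1,z_1,x_2,z_2)$ is within $1/R$ of the corresponding coordinate of $(R,1,R,-1)$. Its probability does not depend on $\theta$ and is at least $e^{-cR^2}$ for a constant $c$. Since $\expit(u)/\expit(-u)=e^u$, on $A_R$ we have, uniformly over $\Theta$,
\[
\log m_i=R\theta_\lambda+O(1)\quad(i=1,2),\qquad \log(m_1/m_2)=\theta_p+O(1/R).
\]
Let $\tau_R$ be the point of $\Theta$ nearest to $(R^{-1}\log Y_1,\ \log(Y_1/Y_2))$, with $\tau_R=\theta_0$ if $Y_1Y_2=0$. For $Y\sim\mathrm{Poi}(m)$ and $a>0$, the Chernoff bound gives $\P(|\log(Y/m)|>a)\le2e^{-b_am}$, where $b_a>0$ depends only on $a$. So for every $\delta>0$ there is $c_\delta>0$ such that, for large $R$,
\begin{equation}\label{eq:tail}
\sup_{\theta\in\Theta}\P_\theta\big(|\tau_R-\theta|>\delta\mid A_R\big)\le4\exp(-c_\delta e^{C_lR})=o(\P(A_R)).
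\end{equation}
The last step uses $C_l>0$.

\paragraph{Approximate unbiasedness.}
Let $g:\Theta\to\mathbb R^2$ be continuous with $g(\theta_0)=0$, and let $\eta>0$. We claim that some bounded statistic $U$ satisfies
\begin{equation}\label{eq:approx}
\E_{\theta_0}U=0,\qquad \E_{\theta_0}|U|^2\le\eta^2,\qquad
\sup_\theta|\E_\theta U-g(\theta)|\le\eta,\qquad
\sup_\theta\E_\theta|U|\le\|g\|_\infty+\eta.
\end{equation}
Multiply $g$ by a cutoff to obtain a continuous $h$ that vanishes near $\theta_0$, with $|h|\le|g|$ and $\|h-g\|_\infty\le\eta/2$. Put $V=h(\tau_R)\mathbf 1_{A_R}/\P(A_R)$. Then $\E_\theta|V|\le\|g\|_\infty$. As $R\to\infty$, \eqref{eq:tail} and the uniform continuity of $h$ give $\E_\theta V\to h(\theta)$ uniformly. Again by~\eqref{eq:tail},
\[
\E_{\theta_0}|V|^2\le\|g\|_\infty^2\,\frac{\P_{\theta_0}(h(\tau_R)\ne0\mid A_R)}{\P(A_R)}\longrightarrow0.
\]
Thus $U=V-\E_{\theta_0}V$ satisfies~\eqref{eq:approx} for large $R$.

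\paragraph{Removing the bias.}
Start with $g_1(\theta)=\theta-\theta_0$. Given $g_k$, choose $U_k$ by~\eqref{eq:approx} with $\eta=\varepsilon2^{-k}$, and set $g_{k+1}(\theta)=g_k(\theta)-\E_\theta U_k$. This function is continuous by Scheff\'e's lemma, vanishes at $\theta_0$, and has $\|g_{k+1}\|_\infty\le\varepsilon2^{-k}$. It follows that $\sum_k\E_\theta|U_k|<\infty$, so the series
\[
\hat\theta=\theta_0+\sum_{k\ge1}U_k
\]
converges almost surely and in $L^1(\P_\theta)$ for every $\theta\in\Theta$. Its mean telescopes to $\theta_0+g_1(\theta)=\theta$. Minkowski's inequality gives $(\E_{\theta_0}|\hat\theta-\theta_0|^2)^{1/2}\le\sum_k\varepsilon2^{-k}=\varepsilon$. \qed

\end{document}
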